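# Minimax Regret of Collaborative Contextual Bandits on Every Influence Graph, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the collaborative bandit model of Wu, Wang, Gu and Wang (SIGIR 2016), each of $N$ users has an unknown $d$-dimensional preference vector, and a stochastic influence matrix $\mathbf W$ mixes these vectors to produce the payoffs. Their CoLin algorithm has regret $\tilde O(dN\sqrt T)$, with $\mathbf W$ appearing only inside logarithms. Later methods give bounds in terms of a rank or an information gain, but they do not identify the optimal regret for a given $\mathbf W$.

In this paper, we determine that regret up to universal constant factors. Let $\nu_k^k$ be the largest sum of absolute $k\times k$ minors within any $k$ columns of $\mathbf W$. For every $\mathbf W$, every $T$ and every $d\ge2$, the minimax regret over arbitrary finite arm sets is of order
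$$\max_k\ d\sqrt{kT\ln\Big(1+\frac{T\nu_k^2}{kd^2}\Big)}.$$
We also determine the optimal dependence on the failure probability. A single algorithm attains these rates against adaptive environments, and its bound involves only the users who actually arrive. Finally, we show that every bound that sees $\mathbf W$ only through the user kernel $\mathbf W^{\mathsf T}\mathbf W$ is polynomially loose on some graph.

**CCS Concepts:** •Theory of computation → Regret bounds; •Information systems → Recommender systems

**Keywords:** Collaborative contextual bandits; minimax regret; Lewis weights

## 1. INTRODUCTION

A recommender system learns what its users like from the items it chooses to show them. Every recommendation is therefore both a service and an experiment. Contextual bandits formalize this trade-off, and linear payoff models make it tractable when there are many items [16].

When users influence each other, feedback from one of them also carries information about the rest. Wu et al. [24] modeled this by letting each user respond to a weighted average of the preference vectors in his or her neighborhood. Their CoLin algorithm estimates all these vectors jointly, and their main theorem bounds its regret by $\tilde O(dN\sqrt T)$ with high probability.

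However, that theorem says little about the value of collaboration. Its bound changes only logarithmically between a graph with no edges and a graph on which all users behave identically. General methods developed since then give $\tilde O(d\sqrt{rT})$ when the influence matrix has rank $r$, and they can exploit decaying eigenvalues. Yet eigenvalues cannot settle the question. We exhibit two influence matrices with the same user kernel whose optimal regrets differ by a power of $N$.

In this work, we show that the optimal regret is governed by volumes. For any $k$ users, consider the set of mixed preferences that they can jointly have along one feature. The largest volume of such a set, for each $k$, determines the minimax regret through an explicit formula, with no gap in logarithmic factors. We develop an algorithm, CoVol, that attains the formula with high probability, and we prove a matching lower bound on every graph. CoVol needs to see a user's influence weights only when that user arrives. Its guarantee is nevertheless optimal even among algorithms that are told in advance which users will be active.

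## 2. RELATED WORK

For a single user, optimistic ridge regression has regret $O(d\sqrt T\ln T)$ [1]. Li, Wang and Zhou [17] proved a lower bound of order $d\sqrt{T\ln T}$ for changing arm sets and large $T$. Jin [11] studies the dependence on the number of arms when the arm sets are adaptive. Building on [8], Foster et al. [7] use a log-determinant barrier to obtain expected regret $O(\sqrt{dT\,\mathrm{Reg}_{\rm Sq}}+\epsilon\sqrt d\,T)$, where $\mathrm{Reg}_{\rm Sq}$ is the regret of an online regression oracle and $\epsilon$ is the misspecification level. For general misspecification the factor $\sqrt d$ is essentially unavoidable [14].

Dependence among users has been modeled by graph Laplacians [3, 25], task kernels [5] and hierarchical priors [10]. Réda et al. [19] also mix rewards through a known matrix, but their agents observe unmixed rewards and have no contexts. Kernel methods bound regret by an effective dimension or an information gain $\gamma_T$ [5, 21, 25]. Ma and Scarlett [18] recently proved a lower bound of order $\sqrt{T\gamma_T/\ln T}$ for general kernels. Their result concerns a fixed arm set and a Hilbert ball of payoff functions, whereas the model of [24] has changing arm sets and one norm constraint per user.

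The work closest to ours is [24], together with [7] and [17]. The strongest upper bounds we know for this model with unrestricted arm sets come from running [7] with a ridge-type oracle. Combined with [17], this essentially settles the cases of independent and of identical users. Our contribution is a tight bound for an arbitrary matrix, and Section 4.3 shows that the information gain of the user kernel cannot provide one.

We borrow several tools. The exploration rule is an uncentered form of the barrier in [7]. The estimator is an online Newton step [9] with a growing diagonal regularizer, as in [6]. The regularizer consists of ridge versions of $\ell_1$ Lewis weights [15]. We analyze them with a ratio argument in the style of Cohen and Peng [4] and a ridge version of Ball's volume estimate for zonotopes [2]. Storing only those vectors that earlier ones explain poorly is a standard streaming device [23]. In the lower bound, the use of shrinking intervals on pairs of coordinates follows [17]. The geometric lemma that extends this construction to every graph is in the spirit of Knothe's triangular maps [12] and Vershynin's work on cells in convex sets [22].

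## 3. METHODOLOGY

We first recall the model and define the quantity that governs its regret. We then describe the algorithm and state the upper and lower bounds. Proofs are given in the Appendix.

### 3.1 The Collaborative Model and Its Volumes

The influence matrix $\mathbf W\in\mathbb R^{N\times N}$ is nonnegative, and each of its columns $\mathbf w_u$ sums to one. The unknown parameter is $\boldsymbol\Theta=(\boldsymbol\theta_1,\dots,\boldsymbol\theta_N)\in\mathbb R^{d\times N}$, with $\|\boldsymbol\theta_j\|\le1$ for every $j$. We write $\boldsymbol\vartheta=vec(\boldsymbol\Theta)$ and let $\mathcal K$ be the convex set of all such vectors. Unmarked norms are Euclidean, and $\|\mathbf z\|_{\mathbf A}^2=\mathbf z^{\mathsf T}\mathbf A\mathbf z$.

At trial $t$, the environment presents a user $u_t$ and a finite nonempty set $\mathcal A_t$ of arms in the unit ball of $\mathbb R^d$. The learner chooses $\mathbf x_t\in\mathcal A_t$ and, as in Eq (2) of [24], receives
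$$r_t=\mathbf x_t^{\mathsf T}\boldsymbol\Theta\mathbf w_{u_t}+\eta_t. \tag{1}$$
Conditionally on the past and on $u_t,\mathcal A_t,\mathbf x_t$, the noise satisfies $\mathbb E e^{s\eta_t}\le e^{s^2/2}$ for all real $s$. Users and arm sets may depend on $\boldsymbol\Theta$ and on the past. An instance is *oblivious* if they are fixed in advance. The regret is
$$\mathbf R(T)=\sum_{t=1}^T\max_{\mathbf x\in\mathcal A_t}(\mathbf x-\mathbf x_t)^{\mathsf T}\boldsymbol\Theta\mathbf w_{u_t}\ \le\ 2T. \tag{2}$$

For an $N\times k$ matrix $\mathbf B$, let $V(\mathbf B)$ be the sum of the absolute values of its $k\times k$ minors, with $V=1$ when $k=0$. The zonotope $\mathbf B^{\mathsf T}[-1,1]^N\subset\mathbb R^k$ has volume $2^kV(\mathbf B)$ [20]. Expanding each minor along its last column gives
$$V([\mathbf B,\mathbf a])\le V(\mathbf B)\,\|\mathbf a\|_1. \tag{3}$$

Let $\mathbf W_S$ consist of the columns of the users in $S$. For a nonempty set $U$ of users, define
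$$\nu_k(U)=\max_{S\subseteq U,\ |S|=k}V(\mathbf W_S)^{1/k},\qquad \Psi(U,T)=\max_{1\le k\le|U|}d\sqrt{kT\ln\Big(1+\frac{T\,\nu_k(U)^2}{kd^2}\Big)}. \tag{4}$$
We have $\nu_1=1$, and $\nu_k\le1$ by Eq (3). Also $\nu_k=0$ when $k$ exceeds the rank $r$ of $\mathbf W_U$. Hence
$$d\sqrt{T\ln(1+T/d^2)}\ \le\ \Psi(U,T)\ \le\ d\sqrt{rT\ln(1+T/(rd^2))}\ \le\ T. \tag{5}$$
We write $\asymp$ for equality up to universal constant factors.

### 3.2 Volume-Adaptive Collaborative Bandit Algorithm

CoLin uses the same ridge weight for every user. We choose one weight per user. For a positive definite $N\times N$ matrix $\mathbf M$ and $\boldsymbol\Lambda=diag(\lambda_1,\dots,\lambda_N)$ with positive diagonal, define
$$f_{\mathbf M}(\boldsymbol\Lambda)=\sum_j\lambda_j+\ln\det(\mathbf I+\boldsymbol\Lambda^{-1}\mathbf M),\qquad \Phi(\mathbf M)=\min_{\boldsymbol\Lambda}f_{\mathbf M}(\boldsymbol\Lambda). \tag{6}$$
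Let $\boldsymbol\Lambda(\mathbf M)$ be the minimizer, which exists and is unique by Lemma 1. The first term of $f_{\mathbf M}$ pays for the bias of regularization, and the second pays for the information to be learned.

For a distribution $p$ on $\mathcal A_t$, write $\bar{\mathbf x}_p=\mathbb E_p\mathbf x$ and $\mathbf H_p=\mathbb E_p\mathbf x\mathbf x^{\mathsf T}$. Given an estimate $\widehat{\boldsymbol\Theta}$ and an accuracy scale $\epsilon$, arms are drawn from
$$p_t\in\arg\max_p\ \Big\{\bar{\mathbf x}_p^{\mathsf T}\widehat{\boldsymbol\Theta}\mathbf w_{u_t}+\frac\epsilon d\ln\det\mathbf H_p\Big\}, \tag{7}$$
where the determinant is taken on the span of $\mathcal A_t$. In Algorithm 1, $\hat{\boldsymbol\vartheta}=vec(\widehat{\boldsymbol\Theta})$, and $\Pi_{\mathbf A}$ is the projection onto $\mathcal K$ in the norm $\|\cdot\|_{\mathbf A}$.

---

**Algorithm 1** CoVol

**Inputs:** $T$ and $\delta\in(0,1]$.

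**Initialize:** $\epsilon\leftarrow\epsilon_0=\sqrt{(16d^2+d\ln(1/\delta))/T}$, and *reset*: $\mathbf M\leftarrow N^{-2}\mathbf I_N$, $\mathbf G\leftarrow\mathbf 0_{dN\times dN}$, $\hat{\boldsymbol\vartheta}\leftarrow\mathbf 0$.

**for** $t=1$ to $T$ **do**

1. Receive $u_t$, its column $\mathbf w=\mathbf w_{u_t}$, and $\mathcal A_t$.
2. Let $\mathbf M'=\mathbf M+\epsilon^{-2}\mathbf w\mathbf w^{\mathsf T}$. If $\Phi(\mathbf M')>\Phi(\mathbf M)+1$, set $\mathbf M\leftarrow\mathbf M'$ and $\mathbf v_t\leftarrow\mathbf w$. Otherwise set $\mathbf v_t\leftarrow(\boldsymbol\Lambda(\mathbf M)+\mathbf M)(\boldsymbol\Lambda(\mathbf M')+\mathbf M)^{-1}\mathbf w$.
3. If $\Phi(\mathbf M)>\epsilon^2T/d^2$, double $\epsilon$, reset, and return to step 2.
4. Draw $\mathbf x_t$ from $p_t$ in Eq (7), and observe $r_t$.
5. $\boldsymbol\phi_t\leftarrow\mathbf v_t\otimes\big((\mathbf I+d\mathbf H_{p_t})^{-1}\mathbf x_t\big)$.
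6. $\mathbf G\leftarrow\mathbf G+\boldsymbol\phi_t\boldsymbol\phi_t^{\mathsf T}$ and $\mathbf A_t\leftarrow d\,\boldsymbol\Lambda(\mathbf M)\otimes\mathbf I_d+\mathbf G$.
7. $\hat{\boldsymbol\vartheta}\leftarrow\Pi_{\mathbf A_t}\big(\hat{\boldsymbol\vartheta}+(r_t-\mathbf x_t^{\mathsf T}\widehat{\boldsymbol\Theta}\mathbf w)\,\mathbf A_t^{-1}\boldsymbol\phi_t\big)$.

**end for**

---

The matrix $\mathbf M$ records the influence vectors that are worth learning at accuracy $\epsilon$. If the current vector adds little to $\Phi$, step 2 replaces it by a nearby surrogate $\mathbf v_t$ that is cheap to learn. This replacement misspecifies the model by $O(\epsilon)$, which in a generic analysis would cost $\epsilon\sqrt d\,T$. The damping in step 5 reduces the cost to $O(\epsilon T)$. Step 3 finds the right scale by doubling.

The algorithm never computes the volumes $\nu_k$. Besides matrix operations, it solves three kinds of convex programs of polynomial size: Eq (6) in the variables $\ln\lambda_j$, Eq (7), and the projection. The analysis takes their solutions to be exact.

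### 3.3 Regret Analysis

We begin with the ridge weights. They can only grow as users are recorded, and a small increase in $\Phi$ guarantees a good surrogate.

**Lemma 1:** *For $\mathbf M\succ0$, the minimizer in Eq (6) exists and is unique. For $\mathbf a\in\mathbb R^N$, let $\mathbf M'=\mathbf M+\mathbf a\mathbf a^{\mathsf T}$, $\boldsymbol\Lambda=\boldsymbol\Lambda(\mathbf M)$, $\boldsymbol\Lambda'=\boldsymbol\Lambda(\mathbf M')$ and $g=\Phi(\mathbf M')-\Phi(\mathbf M)$. Then:*

*(i) $\boldsymbol\Lambda\preceq\boldsymbol\Lambda'$.*

*(ii) $\ln\big(1+\mathbf a^{\mathsf T}(\boldsymbol\Lambda'+\mathbf M)^{-1}\mathbf a\big)\le g$.*

*(iii) If $g\le1$, then $\tilde{\mathbf a}=(\boldsymbol\Lambda+\mathbf M)(\boldsymbol\Lambda'+\mathbf M)^{-1}\mathbf a$ satisfies $\|\mathbf a-\tilde{\mathbf a}\|_1\le1$ and $\tilde{\mathbf a}^{\mathsf T}(\boldsymbol\Lambda+\mathbf M)^{-1}\tilde{\mathbf a}\le2$.*

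Let $U_T=\{u_1,\dots,u_T\}$ be the set of users who arrive. The next two lemmas bound the largest scale that CoVol reaches and its regret at each scale.

**Lemma 2:** *If step 3 doubles a scale $\epsilon$, then $\epsilon T<8\,\Psi(U_T,T)$.*

**Lemma 3:** *Fix $\epsilon\in\{\epsilon_0,2\epsilon_0,4\epsilon_0,\dots\}$. With probability at least $1-3e^{-\epsilon^2T/d}$, the trials played at scale $\epsilon$ have total regret at most $2000\,\epsilon T$.*

Together they give the upper bound.

**Theorem 1:** *There is a universal constant $C$ such that, for every $\mathbf W$, $d$, $T$, $\delta$ and every instance, with probability at least $1-\delta$ the regret of CoVol satisfies*
$$\mathbf R(T)\le C\Big(\Psi(U_T,T)+\min\big\{T,\sqrt{dT\ln(1/\delta)}\big\}\Big). \tag{8}$$
*With $\delta=\min\{1,d/\sqrt T\}$, it also satisfies $\mathbb E\,\mathbf R(T)\le(2C+3)\,\mathbb E\,\Psi(U_T,T)$.*

For the lower bound, we need users whose preferences remain uncertain after those of earlier users are known. The next lemma obtains this from volume alone. It matters that the widths $a_i$ do not depend on the earlier coordinates, because one schedule of users must serve all features at once.

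**Lemma 4:** *Let $Z\subset\mathbb R^k$ be compact and convex, with positive volume. There are numbers $a_1,\dots,a_k>0$ with $\prod_i(2a_i)\ge e^{-k}\,\mathrm{vol}(Z)$, and functions $m_i:\mathbb R^{i-1}\to\mathbb R$, such that $Z$ contains every $\mathbf y$ satisfying*
$$|y_i-m_i(y_1,\dots,y_{i-1})|\le a_i\qquad(i=1,\dots,k).$$

**Theorem 2:** *Let $d\ge2$. Fix any $\mathbf W$, any nonempty set $U$ of users, any $T$ and any $\delta\in(0,1/8]$. For every algorithm, even one that knows all of these, each of the following holds on some oblivious instance with users in $U$ and standard Gaussian noise:*

*(a) $\mathbb E\,\mathbf R(T)\ge\Psi(U,T)/108$.*

*(b) With probability greater than $\delta$,*
$$\mathbf R(T)\ge\frac1{224}\Big(\Psi(U,T)+\min\big\{T,\sqrt{dT\ln(1/\delta)}\big\}\Big).$$

Since $\Psi$ is monotone in $U$, the minimax expected regret over instances with users in $U$ is $\asymp\Psi(U,T)$. Likewise, Eq (8) is the best possible guarantee at confidence $1-\delta$, up to its constant.

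The two extreme graphs illustrate the formula. When $\mathbf W$ is the identity, every $\nu_k$ equals one, and the minimax regret is $\asymp d\sqrt{NT\ln(1+T/(Nd^2))}$. When $\mathbf W$ is uniform, $\nu_k=0$ for $k\ge2$, and the minimax regret is $\asymp d\sqrt{T\ln(1+T/d^2)}$, with no dependence on $N$.

We next compare Eq (8) with Theorem 1 of [24]. For a ridge parameter $\lambda\in(0,1]$, that theorem gives the bound
$$2\Big(\sqrt{\mathcal L+2\ln(1/\delta)}+\sqrt\lambda\|\boldsymbol\vartheta\|\Big)\sqrt{2T\mathcal L},\qquad \mathcal L=dN\ln\Big(1+\frac{\sum_t\|\mathbf w_{u_t}\|^2}{\lambda dN}\Big). \tag{9}$$
Suppose $T\ge dN^2$, and put $\ell=\ln(1+T/(dN^2))\ge\ln2$. Since $\|\mathbf w_u\|^2\ge1/N$, we have $\mathcal L\ge dN\ell$. So Eq (9) is at least of order $dN\ell\sqrt T+\sqrt{dNT\ln(1/\delta)}$. In contrast, Eq (5) gives $\Psi\le d\sqrt{NT(\ell+\ln N)}$. In this range, Eq (8) is thus smaller by a factor of order at least $\sqrt{N/\ln(2N)}$, on every graph and every sequence of users.

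## 4. CASE STUDIES

We evaluate the formula analytically on three families between the two extremes. Here $\Psi$ stands for $\Psi(\{1,\dots,N\},T)$ and $d\ge2$, so $\Psi$ is the minimax regret up to constants. The calculations are in the Appendix.

### 4.1 A global trend with personal taste

Let $\mathbf W=\alpha\mathbf I+(1-\alpha)\mathbf 1\mathbf 1^{\mathsf T}/N$ with $\alpha\in[0,1]$. Then
$$\Psi\asymp d\sqrt{T\ln\Big(1+\frac T{d^2}\Big)}+d\sqrt{NT\ln\Big(1+\frac{\alpha^2T}{Nd^2}\Big)}.$$
The first term is the cost of learning the trend. The second is of order $\alpha T$ until $T$ reaches $Nd^2/\alpha^2$, which is when personal tastes become worth learning.

### 4.2 Local influence on a ring

Place the users on a ring, and let $\mathbf w_u$ be uniform on $u,u+1,\dots,u+h-1$, where $1\le h\le N/2$. For $N/h\le T/d^2\le Nh^2$,
$$\Psi\asymp(dT)^{2/3}(N/h)^{1/3}.$$
Over this range, the graph changes the exponents of both $T$ and $d$.

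### 4.3 Two graphs with the same kernel

Let $N=4^j$ with $j\ge1$, and take the Hadamard matrix $\mathbf F=(\mathbf 1\mathbf 1^{\mathsf T}-2\mathbf I_4)^{\otimes j}$. Define $\mathbf W_1=(\mathbf 1\mathbf 1^{\mathsf T}+\mathbf F)/(N+\sqrt N)$. Let $\mathbf W_2$ be the matrix of Section 4.1 with $\alpha=1/(\sqrt N+1)$. Both are symmetric and doubly stochastic, and $\mathbf W_1^{\mathsf T}\mathbf W_1=\mathbf W_2^{\mathsf T}\mathbf W_2$. Nevertheless, at $T=d^2N$,
$$\Psi=\Omega\big(d^2N^{3/4}\big)\ \text{ for }\mathbf W_1,\qquad \Psi=O\big(d^2\sqrt{N\ln N}\big)\ \text{ for }\mathbf W_2.$$
The features $\mathbf w_u\otimes\mathbf x$ have the same inner products on the two graphs, and hence the same effective dimension and information gain. Any valid worst-case bound that depends on $\mathbf W$ only through these inner products is therefore loose on $\mathbf W_2$ by a factor $\Omega(N^{1/4}/\sqrt{\ln N})$.

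## 5. CONCLUSIONS

We determined the minimax regret of collaborative contextual bandits on every influence graph, up to universal constants, both in expectation and at a given confidence level. The answer depends on the graph through the volumes $\nu_k$. CoVol attains it without knowing which users will arrive.

The result has limits. The lower bound uses unit noise and changing sets of up to $\max\{d,2^{\lfloor d/2\rfloor}\}$ arms, and it chooses how often each user in $U$ appears. Smaller regret may be possible with few arms, very small noise or prescribed visit counts, and we do not determine the rates in those settings. Our constants are large, and we have not evaluated CoVol empirically.

## 6. REFERENCES

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

[2] K. Ball. Shadows of convex bodies. *Transactions of the AMS*, 327:891–901, 1991.

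[3] N. Cesa-Bianchi, C. Gentile, and G. Zappella. A gang of bandits. In *NIPS*, 2013.

[4] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[5] A. A. Deshmukh, U. Dogan, and C. Scott. Multi-task learning for contextual bandits. In *NIPS*, 2017.

[6] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12:2121–2159, 2011.

[7] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020.

[8] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[9] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[10] B. Huang, R. Zhou, L. F. Yang, and S. Diggavi. On the optimal regret of collaborative personalized linear bandits. arXiv:2506.15943, 2025.

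[11] T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

[12] H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4:39–52, 1957.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

[15] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[16] L. Li, W. Chu, J. Langford, and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. In *WWW*, 2010.

[17] Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

[18] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

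[19] C. Réda, S. Vakili, and E. Kaufmann. Near-optimal collaborative learning in bandits. In *NeurIPS*, 2022.

[20] G. C. Shephard. Combinatorial properties of associated zonotopes. *Canadian Journal of Mathematics*, 26:302–321, 1974.

[21] M. Valko, N. Korda, R. Munos, I. Flaounas, and N. Cristianini. Finite-time analysis of kernelised contextual bandits. In *UAI*, 2013.

[22] R. Vershynin. Integer cells in convex sets. *Advances in Mathematics*, 197:248–273, 2005.

[23] D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. In *FOCS*, 2022.

[24] Q. Wu, H. Wang, Q. Gu, and H. Wang. Contextual bandits in a collaborative environment. In *SIGIR*, 2016.

[25] S. Wu and A. A. Amini. Laplacian kernelized bandit. arXiv:2601.00461, 2026.

## APPENDIX

### Proof of Lemma 1:

Write $\lambda^J=\prod_{j\in J}\lambda_j$. Expansion in principal minors gives
$$\det(\mathbf I+\boldsymbol\Lambda^{-1}\mathbf M)=\sum_{J\subseteq\{1,\dots,N\}}\det(\mathbf M_{J,J})/\lambda^J.$$
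In the variables $\ln\lambda_j$, the second term of $f_{\mathbf M}$ is therefore a log-sum-exp of affine functions, and so it is convex. The first term is strictly convex. Also $f_{\mathbf M}\ge\lambda_j+\ln(1+M_{jj}/\lambda_j)$ for every $j$, so sublevel sets are compact. A unique minimizer exists, and its stationarity condition is
$$\lambda_j=1-\lambda_j\big[(\boldsymbol\Lambda+\mathbf M)^{-1}\big]_{jj}. \tag{10}$$

(i) Define
$$\psi_j=\min\Big\{\mathbf z^{\mathsf T}\mathbf M\mathbf z+\sum_{i\ne j}\lambda_iz_i^2:\ z_j=1\Big\}>0,$$
and define $\psi'_j$ in the same way from $\mathbf M'$ and $\boldsymbol\Lambda'$. For any $\mathbf B\succ0$ we have $\min_{z_j=1}\mathbf z^{\mathsf T}\mathbf B\mathbf z=1/[\mathbf B^{-1}]_{jj}$. Thus Eq (10) reads $\lambda_j=\psi_j/(\lambda_j+\psi_j)$. It follows that $\lambda_j<1$ and $\psi_j=\lambda_j^2/(1-\lambda_j)$, and likewise with primes.

Suppose that $\rho=\max_i\lambda_i/\lambda'_i>1$, with the maximum attained at $j$. Since $\mathbf M\preceq\rho\mathbf M'$ and $\boldsymbol\Lambda\preceq\rho\boldsymbol\Lambda'$, the definition gives $\psi_j\le\rho\psi_j'$. But $\psi_j=\rho^2\lambda_j'^2/(1-\lambda_j)\ge\rho^2\psi'_j$. This contradiction proves (i).

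(ii) Let $\mathbf q=(\boldsymbol\Lambda'+\mathbf M)^{-1}\mathbf a$, and put
$$g_1=\ln\big(1+\mathbf q^{\mathsf T}(\boldsymbol\Lambda'+\mathbf M)\mathbf q\big),\qquad g_2=\sum_j\frac{(\lambda'_j-\lambda_j)^2}{2\lambda'_j}.$$
The matrix determinant lemma gives $g=g_1+f_{\mathbf M}(\boldsymbol\Lambda')-f_{\mathbf M}(\boldsymbol\Lambda)$. At the minimizer $\boldsymbol\Lambda$, the second term of $f_{\mathbf M}$ has derivative $-\lambda_j$ with respect to $\ln\lambda_j$. By its convexity and by (i),
$$f_{\mathbf M}(\boldsymbol\Lambda')-f_{\mathbf M}(\boldsymbol\Lambda)\ge\sum_j\Big(\lambda'_j-\lambda_j-\lambda_j\ln\frac{\lambda'_j}{\lambda_j}\Big)=\sum_j\int_{\lambda_j}^{\lambda'_j}\frac{s-\lambda_j}{s}\,ds\ge g_2.$$
So $g_1+g_2\le g$, which implies (ii).

(iii) Now $g_1+g_2\le1$, so $\mathbf q^{\mathsf T}(\boldsymbol\Lambda'+\mathbf M)\mathbf q=e^{g_1}-1\le2g_1$. By (i),
$$\tilde{\mathbf a}^{\mathsf T}(\boldsymbol\Lambda+\mathbf M)^{-1}\tilde{\mathbf a}=\mathbf q^{\mathsf T}(\boldsymbol\Lambda+\mathbf M)\mathbf q\le2.$$
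Finally, $\mathbf a-\tilde{\mathbf a}=(\boldsymbol\Lambda'-\boldsymbol\Lambda)\mathbf q$. The Cauchy-Schwarz inequality gives $\|\mathbf a-\tilde{\mathbf a}\|_1^2\le2g_2\,\mathbf q^{\mathsf T}\boldsymbol\Lambda'\mathbf q\le4g_1g_2\le1$. □

### Proof of Lemma 2:

Consider the moment of doubling. Suppose that step 2 has recorded $n$ vectors since the last reset, counted with repetition. Each raised $\Phi$ by more than one, so $n\le\Phi(\mathbf M)$. Write $\mathbf M=\mathbf B\mathbf B^{\mathsf T}$, where the columns of $\mathbf B$ are the $n$ recorded vectors $\mathbf w_u/\epsilon$ followed by the $N$ vectors $\mathbf e_j/N$. Let $\boldsymbol\Lambda=\boldsymbol\Lambda(\mathbf M)$, and define
$$\mathbf Y=\begin{pmatrix}\boldsymbol\Lambda^{-1/2}\mathbf B\\ \mathbf I_{n+N}\end{pmatrix},\qquad D=\det(\mathbf Y^{\mathsf T}\mathbf Y)=\det(\mathbf I+\boldsymbol\Lambda^{-1}\mathbf M),\qquad \mathbf O=\mathbf Y(\mathbf Y^{\mathsf T}\mathbf Y)^{-1/2}.$$

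The columns of $\mathbf O$ are orthonormal, so its rows have norm at most one. The upper left $N\times N$ block of $\mathbf O\mathbf O^{\mathsf T}$ is $\mathbf I-\boldsymbol\Lambda^{1/2}(\boldsymbol\Lambda+\mathbf M)^{-1}\boldsymbol\Lambda^{1/2}$. By Eq (10), row $j\le N$ of $\mathbf O$ therefore has squared norm $\lambda_j$. Let $\mu_i$ be the eigenvalues of $\boldsymbol\Lambda^{-1/2}\mathbf M\boldsymbol\Lambda^{-1/2}$. Taking the trace of the block gives
$$\sum_j\lambda_j=\sum_i\frac{\mu_i}{1+\mu_i}\le\ln D,$$
and hence $\Phi(\mathbf M)\le2\ln D$.

Up to sign, the maximal minors of $\mathbf Y$ are $\det(\mathbf B_{J,Q})/\sqrt{\lambda^J}$, where $J$ is a set of rows of $\mathbf B$ and $Q$ is a set of columns of the same size. This minor uses the upper rows in $J$ and the lower rows outside $Q$. Hadamard's inequality for the same rows of $\mathbf O$ gives $|\det\mathbf B_{J,Q}|/\sqrt{\lambda^JD}\le\sqrt{\lambda^J}$. By the Cauchy-Binet formula,
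$$D=\sum_{J,Q}\frac{\det(\mathbf B_{J,Q})^2}{\lambda^J}\le\sqrt D\sum_{J,Q}|\det\mathbf B_{J,Q}|=\sqrt D\sum_QV(\mathbf B_Q).$$
Consequently $\Phi(\mathbf M)\le4\ln\sum_QV(\mathbf B_Q)$.

Write $\nu_k=\nu_k(U_T)$ and $\Gamma=\max\{0,\max_kk\ln(8\nu_k/\epsilon)\}$. If $Q$ contains only recorded vectors, then $V(\mathbf B_Q)\le e^\Gamma8^{-|Q|}$. This includes the case of a repeated user, where $V=0$. By Eq (3), allowing the last $N$ columns multiplies the sum by at most $(1+1/N)^N\le e$. Hence $\sum_QV(\mathbf B_Q)\le e^{1+\Gamma}(9/8)^n$, and $\Phi(\mathbf M)\le4+4\Gamma+n/2$. Since $n\le\Phi(\mathbf M)$, we conclude that
$$\Phi(\mathbf M)\le8+8\Gamma.$$

Let $\beta=\epsilon^2T/d^2$, which is at least 16 because $\epsilon\ge\epsilon_0$. Doubling requires $\beta<\Phi(\mathbf M)\le\beta/2+8\Gamma$, so $\Gamma>\beta/16$. Some $k$ therefore satisfies $k\ln(64\nu_k^2/\epsilon^2)>\beta/8$. With $y=\beta/(64k)$, this gives
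$$\frac{T\nu_k^2}{kd^2}=\frac\beta k\cdot\frac{\nu_k^2}{\epsilon^2}>ye^{8y}\ge e^y-1.$$
Thus $\Psi(U_T,T)^2>d^2kTy=\epsilon^2T^2/64$. □

### Proof of Lemma 3:

By Eq (2) we may assume $\epsilon\le1$. Put $L=\epsilon^2T/d$. All sums below run over the trials played at scale $\epsilon$, which are consecutive. At each of them, with $\mathbf M$ as it stands after step 3 and $\boldsymbol\Lambda=\boldsymbol\Lambda(\mathbf M)$,
$$d\,\Phi(\mathbf M)\le L,\qquad\|\mathbf w_{u_t}-\mathbf v_t\|_1\le\epsilon,\qquad\mathbf v_t^{\mathsf T}(\boldsymbol\Lambda+\mathbf M)^{-1}\mathbf v_t\le2\epsilon^2. \tag{11}$$
The first inequality is enforced by step 3. If the user was recorded, the other two hold because $\mathbf v_t=\mathbf w_{u_t}$ and $\mathbf M\succeq\epsilon^{-2}\mathbf v_t\mathbf v_t^{\mathsf T}$. Otherwise they follow from Lemma 1(iii) with $\mathbf a=\mathbf w_{u_t}/\epsilon$.

Let $\widehat{\boldsymbol\Theta}_t$ be the estimate used at trial $t$. Write $\bar{\mathbf x}_t=\bar{\mathbf x}_{p_t}$, $\mathbf H_t=\mathbf H_{p_t}$ and $\tilde{\mathbf H}_t=(\mathbf I+d\mathbf H_t)^{-1}\mathbf H_t\preceq\mathbf I/d$. Define
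$$\boldsymbol\Delta_t=(\boldsymbol\Theta-\widehat{\boldsymbol\Theta}_t)\mathbf w_{u_t},\qquad\tilde{\boldsymbol\Delta}_t=(\boldsymbol\Theta-\widehat{\boldsymbol\Theta}_t)\mathbf v_t,\qquad\omega_t=\|\tilde{\boldsymbol\Delta}_t\|^2_{\tilde{\mathbf H}_t}.$$
The columns of $\boldsymbol\Theta-\widehat{\boldsymbol\Theta}_t$ have norm at most two. By Eq (11),
$$\|\boldsymbol\Delta_t\|\le2,\qquad\|\tilde{\boldsymbol\Delta}_t\|\le4,\qquad\|\boldsymbol\Delta_t-\tilde{\boldsymbol\Delta}_t\|^2_{\tilde{\mathbf H}_t}\le4\epsilon^2/d. \tag{12}$$

**(1) From regret to estimation error.** The objective in Eq (7) is finite at $p_t$, so the range of $\mathbf H_t$ is $E=\mathrm{span}(\mathcal A_t)$. Its derivative toward the point mass at any $\mathbf x\in\mathcal A_t$ is nonpositive. With $^+$ denoting the pseudoinverse, this says
$$(\mathbf x-\bar{\mathbf x}_t)^{\mathsf T}\widehat{\boldsymbol\Theta}_t\mathbf w_{u_t}+\frac\epsilon d\,\mathbf x^{\mathsf T}\mathbf H_t^+\mathbf x\le\frac\epsilon d\dim E\le\epsilon.$$
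On $E$ we have $\tilde{\mathbf H}_t^+=\mathbf H_t^++d\mathbf I$. So every $\mathbf x\in E$ with $\|\mathbf x\|\le1$ satisfies
$$|\mathbf x^{\mathsf T}\boldsymbol\Delta_t|\le\|\mathbf x\|_{\tilde{\mathbf H}_t^+}\|\boldsymbol\Delta_t\|_{\tilde{\mathbf H}_t}\le\frac\epsilon d\,\mathbf x^{\mathsf T}\mathbf H_t^+\mathbf x+\epsilon+\frac d{4\epsilon}\|\boldsymbol\Delta_t\|^2_{\tilde{\mathbf H}_t}.$$
Apply both inequalities to an optimal arm $\mathbf x_t^*$. Apply the second also to $\bar{\mathbf x}_t$, for which $\bar{\mathbf x}_t^{\mathsf T}\mathbf H_t^+\bar{\mathbf x}_t\le d$ by Jensen's inequality. Adding the three bounds and using Eq (12),
$$(\mathbf x_t^*-\bar{\mathbf x}_t)^{\mathsf T}\boldsymbol\Theta\mathbf w_{u_t}\le4\epsilon+\frac d{2\epsilon}\|\boldsymbol\Delta_t\|^2_{\tilde{\mathbf H}_t}\le8\epsilon+\frac d\epsilon\,\omega_t. \tag{13}$$

**(2) The sum of leverages.** Let $\ell_t=\boldsymbol\phi_t^{\mathsf T}\mathbf A_t^{-1}\boldsymbol\phi_t\in[0,1)$. We use the following fact: for $\mathbf C\succeq0$, the quantity
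$$\ln\det(\mathbf B+\mathbf C)-\ln\det\mathbf B=\ln\det(\mathbf I+\mathbf C^{1/2}\mathbf B^{-1}\mathbf C^{1/2})$$
is nonincreasing in $\mathbf B\succ0$. From the reset to the end of the last trial played at this scale, track
$$P=\ln\det\big(d(\boldsymbol\Lambda+\mathbf M)\otimes\mathbf I_d+\mathbf G\big)-\ln\det\big(d\boldsymbol\Lambda\otimes\mathbf I_d+\mathbf G\big)\ge0.$$
At the reset, $P\le d\,\Phi(N^{-2}\mathbf I)$. It then changes in two ways.

- When a user is recorded, first replace $\boldsymbol\Lambda$ by $\boldsymbol\Lambda(\mathbf M')$. By Lemma 1(i) and the fact, this does not increase $P$. Then replace $\mathbf M$ by $\mathbf M'$. By the fact, the increase is at most what it would be with $\mathbf G=\mathbf 0$. By Lemma 1(ii), that is at most $d(\Phi(\mathbf M')-\Phi(\mathbf M))$.
- When $\boldsymbol\phi_t\boldsymbol\phi_t^{\mathsf T}$ is added to $\mathbf G$, the first log-determinant grows by at most $\boldsymbol\phi_t^{\mathsf T}(d(\boldsymbol\Lambda+\mathbf M)\otimes\mathbf I_d)^{-1}\boldsymbol\phi_t\le2\epsilon^2/d$, by Eq (11). The second grows by $-\ln(1-\ell_t)\ge\ell_t$.

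Summing these changes, with $\mathbf M$ taken at the last trial,
$$\sum_t\ell_t\le d\,\Phi(\mathbf M)+2\epsilon^2T/d\le3L. \tag{14}$$

**(3) The Newton step.** Let $\boldsymbol\xi_t=\boldsymbol\vartheta-\hat{\boldsymbol\vartheta}_t$, and let $\boldsymbol\xi_{t+1}$ be its value after step 7. Define
$$y_t=\boldsymbol\phi_t^{\mathsf T}\boldsymbol\xi_t=\mathbf x_t^{\mathsf T}(\mathbf I+d\mathbf H_t)^{-1}\tilde{\boldsymbol\Delta}_t,\qquad\rho_t=\mathbf x_t^{\mathsf T}\boldsymbol\Delta_t+\eta_t,\qquad X_t=2\rho_ty_t-y_t^2.$$
Here $\rho_t$ is the residual in step 7. Since $\boldsymbol\vartheta\in\mathcal K$, projection does not increase the distance to $\boldsymbol\vartheta$, and so
$$\|\boldsymbol\xi_{t+1}\|^2_{\mathbf A_t}\le\|\boldsymbol\xi_t\|^2_{\mathbf A_t}-2\rho_ty_t+\rho_t^2\ell_t.$$
Let $\boldsymbol\Lambda_t$ be the weights used at trial $t$. They are nondecreasing by Lemma 1(i), and each block of $\boldsymbol\xi_t$ has norm at most two. Hence
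$$\|\boldsymbol\xi_t\|^2_{\mathbf A_t}\le\|\boldsymbol\xi_t\|^2_{\mathbf A_{t-1}}+y_t^2+4d\,tr(\boldsymbol\Lambda_t-\boldsymbol\Lambda_{t-1}),$$
where $\mathbf A_{t-1}$ and $\boldsymbol\Lambda_{t-1}$ are read as zero at the first trial of the scale. We telescope, using $d\,tr(\boldsymbol\Lambda_t)\le d\,\Phi(\mathbf M)\le L$, the bound $\rho_t^2\le8+2\eta_t^2$, and Eq (14):
$$\sum_tX_t\le4L+\sum_t\rho_t^2\ell_t\le28L+2\sum_t\eta_t^2\ell_t. \tag{15}$$

**(4) Concentration.** Let $\mathbb E_t$ denote expectation given everything that precedes the draw of $\mathbf x_t$. This information determines the scale of trial $t$. So if adapted variables satisfy $\mathbb E_te^{Z_t}\le1$ at the trials of our scale, we may set $Z_t=0$ at all other trials, and Markov's inequality gives $\sum_tZ_t\le L$ with probability at least $1-e^{-L}$. We use this twice.

First, the noise condition implies $\mathbb Ee^{s\eta_t^2}\le(1-2s)^{-1/2}\le e^{2s}$ for $0\le s\le1/4$, conditionally also on $\mathbf x_t$. Since $\ell_t$ is determined once $\mathbf x_t$ is drawn, we may take $Z_t=\ell_t\eta_t^2/4-\ell_t/2$. With probability at least $1-e^{-L}$, we get $\sum_t\eta_t^2\ell_t\le2\sum_t\ell_t+4L\le10L$. Then Eq (15) gives $\sum_tX_t\le48L$.

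Second, write $X_t=Y_t+2\eta_ty_t$ with $Y_t=y_t(2\mathbf x_t^{\mathsf T}\boldsymbol\Delta_t-y_t)$. By Eq (12), $|y_t|\le4$ and $|Y_t|\le8|y_t|$. Since $(\mathbf I+d\mathbf H_t)^{-2}\mathbf H_t\preceq\tilde{\mathbf H}_t$, we have $\mathbb E_ty_t^2\le\omega_t$. Also $\mathbb E_t[y_t\,\mathbf x_t^{\mathsf T}\boldsymbol\Delta_t]=\tilde{\boldsymbol\Delta}_t^{\mathsf T}\tilde{\mathbf H}_t\boldsymbol\Delta_t$. Therefore
$$\mathbb E_tY_t\ge\omega_t+2\tilde{\boldsymbol\Delta}_t^{\mathsf T}\tilde{\mathbf H}_t(\boldsymbol\Delta_t-\tilde{\boldsymbol\Delta}_t)\ge\frac{\omega_t}2-2\|\boldsymbol\Delta_t-\tilde{\boldsymbol\Delta}_t\|^2_{\tilde{\mathbf H}_t}\ge\frac{\omega_t}2-\frac{8\epsilon^2}d.$$
Let $s=1/400$ and $z_t=-sY_t+2s^2y_t^2$, so that $|z_t|\le9s|y_t|\le1$. Integrating out the noise and using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E_te^{-sX_t}\le\mathbb E_te^{z_t}\le\exp\Big(-\frac{s\omega_t}2+\frac{8s\epsilon^2}d+83s^2\omega_t\Big)\le\exp\Big(-\frac{s\omega_t}4+\frac{8s\epsilon^2}d\Big).$$
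Take $Z_t=s(\omega_t/4-8\epsilon^2/d-X_t)$. With probability at least $1-e^{-L}$, we get $\sum_t\omega_t/4\le\sum_tX_t+408L$. When both events hold, $\sum_t\omega_t\le1824L$.

Finally, each $(\bar{\mathbf x}_t-\mathbf x_t)^{\mathsf T}\boldsymbol\Theta\mathbf w_{u_t}$ is a martingale difference with conditional range of length at most two. By the Azuma-Hoeffding inequality, their sum is at most $\sqrt{2TL}\le2\epsilon T$ with probability at least $1-e^{-L}$. On the three events, Eq (13) and $dL/\epsilon=\epsilon T$ bound the regret by $(8+1824+2)\,\epsilon T$. □

### Proof of Theorem 1:

Write $\Psi=\Psi(U_T,T)$. By Lemma 2 and Eq (5), only scales below 8 can be doubled, so the loop in step 3 terminates. At scale $\epsilon=2^m\epsilon_0$,
$$\epsilon^2T/d=4^m\big(16d+\ln(1/\delta)\big)\ge16(m+1)+\ln(1/\delta).$$
The failure probabilities in Lemma 3 therefore sum to at most $\delta$. Outside these failures, summing over scales gives $\mathbf R(T)\le4000\,\bar\epsilon T$, where $\bar\epsilon$ is the final scale. By Lemma 2,
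$$\bar\epsilon T\le\max\{16\Psi,\ \epsilon_0T\}\le\max\big\{16\Psi,\ 4d\sqrt T+\sqrt{dT\ln(1/\delta)}\big\}.$$
If $T\ge d^2$, Eq (5) gives $4d\sqrt T\le5\Psi$. If $T<d^2$, it gives $\Psi\ge T\sqrt{\ln2}$, so $\mathbf R(T)\le2T\le3\Psi$ always. Together with Eq (2), this proves Eq (8) with $C=64000$.

For the expectation, only $T\ge d^2$ remains. With $\delta=d/\sqrt T$, Eq (5) gives $\sqrt{dT\ln(1/\delta)}\le\Psi$. The failure event contributes at most $2T\delta=2d\sqrt T\le3\,\mathbb E\Psi$. □

### Proof of Lemma 4:

We use induction on $k$. For $k=1$, take the midpoint and half-length of $Z$.

Let $k\ge2$. For $\tau\ge0$, let $Z_\tau$ be the projection of $Z\cap(Z-\tau\mathbf e_k)$ onto the first $k-1$ coordinates. This compact convex set consists of the points above which $Z$ has a fiber of length at least $\tau$. Put $F(\tau)=\mathrm{vol}_{k-1}(Z_\tau)$, so that $\mathrm{vol}(Z)=\int_0^\infty F(\tau)\,d\tau$.

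Convexity of $Z$ gives $Z_{(1-s)\tau+s\tau'}\supseteq(1-s)Z_\tau+sZ_{\tau'}$. So $F$ is log-concave by the Brunn-Minkowski inequality. It is also nonincreasing and left-continuous, with bounded support. Hence $\tau F(\tau)$ attains a positive maximum at some $\tau^*>0$.

The concave function $\ln F$ lies below the differentiable function $\ln F(\tau^*)-\ln(\tau/\tau^*)$ and touches it at $\tau^*$. It therefore lies below the tangent of that function at $\tau^*$, which means $F(\tau)\le F(\tau^*)e^{1-\tau/\tau^*}$. Integrating gives
$$\mathrm{vol}(Z)\le e\,\tau^*\,\mathrm{vol}_{k-1}(Z_{\tau^*}).$$
Set $a_k=\tau^*/2$. Let $m_k$ be the midpoint of the fiber on $Z_{\tau^*}$, and zero elsewhere. The induction hypothesis for $Z_{\tau^*}$ supplies the remaining $a_i$ and $m_i$. □

### Proof of Theorem 2:

We use three standard facts [13, Chapters 14 and 15]. For two instances with the same users and arms and standard Gaussian noise, the divergence $\mathrm{KL}$ between the laws of the history is half the expected sum of squared differences of the means of the played arms. Pinsker's inequality bounds total variation by $\sqrt{\mathrm{KL}/2}$. The Bretagnolle-Huber inequality states that $\mathbb P(\mathcal E^c)+\mathbb P'(\mathcal E)\ge\frac12e^{-\mathrm{KL}}$ for every event $\mathcal E$.

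**(1) The schedule.** Write $\Psi=\Psi(U,T)$. Choose $k$ and $S\subseteq U$ attaining the maxima in Eq (4), and let $\nu=V(\mathbf W_S)^{1/k}>0$. The set $Z=\mathbf W_S^{\mathsf T}[-1,1]^N$ lies in $[-1,1]^k$ and has volume $(2\nu)^k$. Lemma 4 gives widths $a_i$ and functions $m_i$ with $\prod_ia_i\ge(\nu/e)^k$. Set
$$\epsilon=\frac\Psi{9T}\le\frac19,\qquad n=\Big\lceil\frac{d^2}{9\epsilon^2}\Big\rceil\le\frac{2d^2}{9\epsilon^2},\qquad h_i=\max\{0,\lfloor\log_3(a_i/\epsilon)\rfloor\}.$$
The *phases* are the pairs $(i,h)$ with $1\le i\le k$ and $1\le h\le h_i$, in lexicographic order. Phase $(i,h)$ serves the $i$th user of $S$ for $n$ trials.

These phases cover the horizon. To see this, let $\chi=T\nu^2/(kd^2)$, so that $\Psi^2=d^2kT\ln(1+\chi)$. Then
$$\Big(\frac\nu{9\epsilon}\Big)^2=\frac\chi{\ln(1+\chi)}\ge\sqrt{1+\chi},$$
and hence
$$\sum_ih_i\ge k\log_3\frac\nu{3e\epsilon}\ge k\log_3\frac\nu{9\epsilon}\ge\frac{k\ln(1+\chi)}{4\ln3}.$$
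Since $n\ge9T/(k\ln(1+\chi))$, we have $n\sum_ih_i\ge T$. We stop the schedule at trial $T$.

**(2) The instances.** For a vector $\mathbf b$ of signs indexed by the phases, define recursively
$$y_i(\mathbf b)=m_i\big(y_1(\mathbf b),\dots,y_{i-1}(\mathbf b)\big)+a_i\sum_{h=1}^{h_i}3^{-h}b_{i,h},$$
$$c_{i,h}(\mathbf b)=m_i\big(y_1(\mathbf b),\dots,y_{i-1}(\mathbf b)\big)+a_i\sum_{h'<h}3^{-h'}b_{i,h'}.$$
By Lemma 4, $\mathbf y(\mathbf b)\in Z$. So there is $\mathbf z(\mathbf b)\in[-1,1]^N$ with $\mathbf W_S^{\mathsf T}\mathbf z(\mathbf b)=\mathbf y(\mathbf b)$. The number $c_{i,h}(\mathbf b)$ depends only on the signs of the phases before $(i,h)$. It is the average of $y_i$ over the remaining signs, so $|c_{i,h}|\le1$.

Let $q=\lfloor d/2\rfloor\ge d/3$. An instance is indexed by $q$ sign vectors $\mathbf b^1,\dots,\mathbf b^q$. Row $2l-1$ of $\boldsymbol\Theta$ is $\mathbf z(\mathbf b^l)^{\mathsf T}/\sqrt d$, row $2l$ is $\mathbf 1^{\mathsf T}/\sqrt d$, and any remaining row is zero. Thus $\|\boldsymbol\theta_j\|\le1$ for every $j$. The arms in phase $(i,h)$ are
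$$\mathbf x(\boldsymbol\sigma)=\frac{3^h\epsilon}{a_i\sqrt d}\sum_{l=1}^q\sigma_l\big(\mathbf e_{2l-1}-c_{i,h}(\mathbf b^l)\,\mathbf e_{2l}\big),\qquad\boldsymbol\sigma\in\{-1,1\}^q.$$
They have norm at most one because $3^h\epsilon\le a_i$ and $2q\le d$. Each instance is oblivious. Since the columns of $\mathbf W$ sum to one, the mean payoff of $\mathbf x(\boldsymbol\sigma)$ is
$$\frac\epsilon d\sum_{l=1}^q\sigma_l\sum_{h'=h}^{h_i}3^{h-h'}b^l_{i,h'}. \tag{16}$$
The inner sum has the sign of $b^l_{i,h}$ and absolute value at least $1/2$. Call $\sigma_l\ne b^l_{i,h}$ a *mistake*. Each mistake adds at least $\epsilon/d$ to the regret.

**(3) Counting mistakes.** Fix $l$ and a trial in phase $(i,h)$. Compare two instances that differ only in $b^l_{i,h}$. Their users and arms agree through this phase. By Eq (16), their means agree in the phases of earlier users, and differ by $2\epsilon\,3^{h'-h}/d$ in phase $(i,h')$ for $h'\le h$. Up to the chosen trial, therefore,
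$$\mathrm{KL}\le\frac n2\cdot\frac{4\epsilon^2}{d^2}\sum_{j\ge0}9^{-j}=\frac{9n\epsilon^2}{4d^2}\le\frac12.$$
By Pinsker's inequality, the two probabilities of a mistake in coordinate $l$ at this trial sum to at least $1/2$.

Draw all signs uniformly, and let $\zeta\in[0,1]$ be the fraction of mistakes among the $qT$ choices of sign. Then $\mathbb E\zeta\ge1/4$, which implies $\mathbb P(\zeta\ge1/8)\ge1/7$. Also $\mathbf R(T)\ge\zeta qT\epsilon/d\ge\zeta\Psi/27$. Hence some instance has $\mathbb E\,\mathbf R(T)\ge\Psi/108$, which is (a). Likewise, some instance has $\mathbf R(T)\ge\Psi/216$ with probability at least $1/7>\delta$.

**(4) The confidence term.** This part is the usual two-instance argument [13, Chapter 17]. Serve one user of $U$ with arms $\mathbf e_1,\dots,\mathbf e_d$, and let $\gamma=\frac14\min\{1,\sqrt{d\ln(1/\delta)/T}\}$. In the first instance every $\boldsymbol\theta_j$ equals $\gamma\mathbf e_1$. There, some arm $i\ne1$ is played at most $T/(d-1)\le2T/d$ times in expectation. In the second instance every $\boldsymbol\theta_j$ equals $\gamma\mathbf e_1+2\gamma\mathbf e_i$. The divergence from the first to the second is at most $4\gamma^2T/d\le\frac14\ln(1/\delta)$.

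Let $\mathcal E$ be the event that $\mathbf e_1$ is played more than $T/2$ times. The regret is at least $\gamma T/2$ on $\mathcal E^c$ in the first instance, and on $\mathcal E$ in the second. By the Bretagnolle-Huber inequality, one of the two instances has
$$\mathbf R(T)\ge\tfrac18\min\big\{T,\sqrt{dT\ln(1/\delta)}\big\}$$
with probability at least $\delta^{1/4}/4>\delta$. Combining this with part (3) through $\max\{A/216,B/8\}\ge(A+B)/224$ proves (b). □

### Analysis for the graphs of Section 4:

Put $s=T/d^2$, so that $\Psi^2=d^2T\max_kk\ln(1+s\nu_k^2/k)$. The term $k=1$ equals $\ln(1+s)$. If $k\ge2$ and $\nu_k^k\le\rho^{k-1}$, then convexity of $y\mapsto\ln(1+se^y/k)$ gives
$$k\ln\Big(1+\frac{s\nu_k^2}k\Big)\le\ln(1+s)+(k-1)\ln\Big(1+\frac{s\rho^2}{k-1}\Big). \tag{17}$$
Subtracting one column from another does not change $V$.

**(1) Global trend.** Any two columns are at $\ell_1$ distance $2\alpha$. Subtract the first column of $\mathbf W_S$ from the others and apply Eq (3) to get $\nu_k^k\le(2\alpha)^{k-1}$. The right side of Eq (17) is then at most $\ln(1+s)+4N\ln(1+\alpha^2s/N)$. For the lower bound, take $k=1$ and $k=N$, and use $\det\mathbf W\ge\alpha^N$.

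**(2) Ring.** Let $m=N/h\ge2$ and $\kappa=(sm^2)^{1/3}$. In the stated range, $m\le\kappa\le N$. We must show that $\Psi^2\asymp d^2T\kappa$.

Sort the users of $S$ and replace all columns but the first by successive differences. Since $\|\mathbf w_u-\mathbf w_{u'}\|_1\le2|u-u'|/h$, Eq (3) and the AM-GM inequality give $\nu_k^k\le(2m/(k-1))^{k-1}$. Using $\ln(1+x)\le3x^{1/3}$, the right side of Eq (17) is $O(\kappa)$.

Conversely, let $k=\lfloor\kappa/2\rfloor\ge\kappa/4$ and $g=\lfloor N/(2k)\rfloor\ge N/(4k)$. Take $S=\{1,1+g,\dots,1+(k-1)g\}$. The neighborhoods of these users do not wrap around the ring. Sum the rows of $\mathbf W_S$ within each of the first $k$ consecutive blocks of length $g$. The result is triangular, with diagonal entries $\min\{1,g/h\}\ge m/(4k)$. Its determinant is a sum of distinct minors of $\mathbf W_S$, so $\nu_k\ge m/(4k)$. Thus $s\nu_k^2/k\ge\kappa^3/(16k^3)\ge1/2$, and $\Psi^2\ge d^2T(\kappa/4)\ln(3/2)$.

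**(3) Equal kernels.** The matrix $\mathbf F$ is symmetric with entries $\pm1$, and it satisfies $\mathbf F^2=N\mathbf I$ and $\mathbf F\mathbf 1=\sqrt N\,\mathbf 1$. So $\mathbf W_1$ is doubly stochastic. Both $\mathbf W_1^2$ and $\mathbf W_2^2$ fix $\mathbf 1$ and act as $\alpha^2\mathbf I$ on its orthogonal complement, so they are equal.

Take $\mathbf W=\mathbf W_1$ and $|S|=k$. The entries lie in $[0,2\alpha/\sqrt N]$, so Hadamard's inequality bounds each $k\times k$ minor by $(2\alpha\sqrt{k/N})^k$ in absolute value. By the Cauchy-Binet formula,
$$\alpha^{2k}\le\det(\mathbf W_S^{\mathsf T}\mathbf W_S)\le V(\mathbf W_S)\big(2\alpha\sqrt{k/N}\big)^k.$$
Hence $\nu_k\ge\alpha\sqrt N/(2\sqrt k)\ge1/(3\sqrt k)$. With $s=N$ and $k=\sqrt N$, this gives $\Psi\ge d^2N^{3/4}\sqrt{\ln(10/9)}$. For $\mathbf W_2$, part (1) and $\alpha^2\le1/N$ give $\Psi=O(d^2\sqrt{N\ln N})$. □
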